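# One private bit: the limits of decidability for announcements on topological spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the topological logic of arbitrary announcements of van Ditmarsch, Knight and Özgün, with at least two agents and infinitely many propositional variables. Over the spaces with at most $n$ pairwise disjoint non-empty open sets, validity is decidable for $n=1$, and undecidable but finitarily axiomatizable for every $n\ge2$. Over the union of these classes it is $\Pi^0_2$-complete. With the effort modality in place of arbitrary announcement, it is decidable for every $n$. Undecidability already arises when one agent knows one bit and the others know nothing. On the open subspaces of a metrizable space, this one-bit logic is decidable exactly when the space has finitely many non-isolated points. The construction also shows that the original infinitary rule is unsound under the interior modality.

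## 1 Introduction

Moss and Parikh [14] model the acquisition of knowledge by an *effort* modality, which ranges over all ways of shrinking an open neighbourhood. Bjorndahl [7] treats the announcement of $\varphi$ as one such shrinking, namely to the interior of the truth set of $\varphi$. In [10], van Ditmarsch, Knight and Özgün add several agents and a quantifier $\Box$ over announcements, and give a calculus $APAL_{int}$ with an infinitary rule. They ask whether there is a finitary axiomatization, whether particular topologies give decidable logics, and how arbitrary announcement differs from effort.

For one agent, Baltag, Özgün and Vargas Sandoval [4, 15] showed that the two modalities coincide and that the logic is decidable. For several agents, arbitrary announcement logic on Kripke models is undecidable [11, 1], by constructions that give the agents infinitely many information sets. In the topological setting information sets are open, so the topology can bound their number. Such a bound is thus the natural place to look for decidable versions.

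We show that the single-agent result fails as soon as there is room for two information sets. Let $\mathcal C_n$ be the class of spaces with at most $n$ pairwise disjoint non-empty open sets, and let $\mathcal C_{fin}=\bigcup_n\mathcal C_n$. Throughout, the set $Prop$ of variables is countably infinite, and the finite set $\mathcal A$ of agents contains distinct agents $a,b$.

**Theorem 1.**
1. Validity over $\mathcal C_1$ is decidable.
2. For every $n\ge2$, validity over $\mathcal C_n$ is $\Sigma^0_1$-complete, and it has the finitary axiomatization given in Section 3.
3. Validity over $\mathcal C_{fin}$ is $\Pi^0_2$-complete, so it is not recursively axiomatizable.
4. If $\Box$ is read as effort, validity over each $\mathcal C_n$ is decidable.

In a *one-bit model*, the space is split into two open sets, $a$ knows which of them contains the actual state, and the other agents have no information.

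**Theorem 2.** Let $X$ be metrizable. Validity over the one-bit models on open subspaces of $X$ is decidable if and only if $X$ has finitely many non-isolated points.

The lower bounds rest on one observation. An announcement can treat the two halves of a one-bit model differently only if some formula distinguishes them. So $\Box$ can test whether the halves have the same theory, and one half can serve as a register for naming points of the other.

Section 2 presents the logic. Sections 3 and 4 give the finitary axiomatization and its completeness proof. Section 5 contains the lower bounds and the counterexample to the rule of [10]. Section 6 treats the decidable cases. We then discuss related work and conclude.

## 2 The logic

### 2.1 Syntax

The language is
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid int(\varphi)\mid[\varphi]\varphi\mid\Box\varphi .$$
The duals of $K_i$, $[\varphi]$ and $\Box$ are $\hat K_i$, $\langle\varphi\rangle$ and $\Diamond$. We put $E\varphi=\bigwedge_iK_i\varphi$ and $\hat E\varphi=\neg E\neg\varphi$. A formula is *local* if it is built from variables using $\neg$, $\wedge$ and $int$.

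### 2.2 Structures

A *model* consists of a space $X$, a partition of $X$ into open *$i$-classes* for each agent $i$, and a valuation $V:Prop\to\mathcal P(X)$. In [10] a model carries a set of such systems of partitions, each defined on an open subset. Evaluating a formula involves only one system and its restrictions. The two presentations therefore give the same validities on classes closed under open subspaces, as ours are.

The *cell* of $x$ is the intersection of its classes. The cells are open and partition $X$, so a model on a space in $\mathcal C_n$ has at most $n$ cells.

Let $B_r(x)$ be the set of points reachable from $x$ in at most $r$ steps, each within a class of some agent. The *component* of $x$ is the open set $\bigcup_rB_r(x)$.

### 2.3 Semantics

Formulas are evaluated at pairs $(x,U)$ with $U$ open and $x\in U$. We write $\|\varphi\|^U=\{x\in U:(x,U)\models\varphi\}$, and omit $U$ when $U=X$. The modal clauses are:

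- $(x,U)\models K_i\varphi$ iff $(y,U)\models\varphi$ for all $y\in U$ in the $i$-class of $x$;
- $(x,U)\models int(\varphi)$ iff $x\in Int\|\varphi\|^U$;
- $(x,U)\models[\varphi]\psi$ iff $x\in Int\|\varphi\|^U$ implies $(x,Int\|\varphi\|^U)\models\psi$;
- $(x,U)\models\Box\varphi$ iff $(x,U)\models[\psi]\varphi$ for all $\Box$-free $\psi$.

The following reduction axioms [7, 10] are valid, and they eliminate announcements from $\Box$-free formulas.
$$\begin{aligned}
[\varphi]p&\leftrightarrow(int(\varphi)\to p)&[\varphi]\neg\psi&\leftrightarrow(int(\varphi)\to\neg[\varphi]\psi)\\
[\varphi](\psi\wedge\chi)&\leftrightarrow[\varphi]\psi\wedge[\varphi]\chi&[\varphi]int(\psi)&\leftrightarrow(int(\varphi)\to int([\varphi]\psi))\\
[\varphi]K_i\psi&\leftrightarrow(int(\varphi)\to K_i[\varphi]\psi)&[\varphi][\psi]\chi&\leftrightarrow[\neg[\varphi]\neg int(\psi)]\chi
\end{aligned}$$

A set is *definable in $U$* if it equals $\|\psi\|^U$ for some $\Box$-free $\psi$. Thus $\Box$ ranges over the open neighbourhoods of $x$ definable in $U$. *Effort* ranges over all open neighbourhoods of $x$ in $U$.

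The truth of a local formula $\lambda$ does not depend on $U$, and we call $\|\lambda\|$ a *local set*. The sets definable in $U$ are generated from the traces of local sets by the Boolean operations, $Int$ and the $K_i$. Hence the truth of $\varphi$ depends on $V$ only through the values of the variables of $\varphi$ and the family of local sets.

A *part* of an open set $W$ is its intersection with an open local set. We write $Th(W)$ for the set of local formulas true somewhere in $W$.

**Definition 3.** A *one-bit model* is a model partitioned into open *sides* $X_0,X_1$, where the $a$-classes are the non-empty sides and every other agent has the single class $X$. For open $U$ put $U_k=U\cap X_k$. We call $U$ *balanced* if $Th(U_0)=Th(U_1)$.

**Lemma 4.** If $U$ is balanced, the open sets definable in $U$ are its parts, and these are balanced. Otherwise they are exactly the unions of a part of $U_0$ and a part of $U_1$.

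*Proof.* The sets $U_k$ are open, and formulas $K_i\chi$ are constant on them. By induction, every $\Box$-free formula therefore agrees on $U_k$ with a local formula $\lambda_k$.

If $U$ is balanced, the induction gives $\lambda_0=\lambda_1$, because $K_a\lambda$ has the same value on both sides for local $\lambda$. Parts are balanced since $\mu\in Th(U_k\cap\|int(\lambda)\|)$ iff $\mu\wedge int(\lambda)\in Th(U_k)$.

Otherwise, let $\mu\in Th(U_0)\setminus Th(U_1)$, say. Then $(\hat K_a\mu\wedge\lambda_0)\vee(\neg\hat K_a\mu\wedge\lambda_1)$ agrees with $\lambda_k$ on $U_k$, for any local $\lambda_0,\lambda_1$. ∎

### 2.4 Example

Let $X_0=\{g_0,c_0,w\}$ and $X_1=\{g_1,c_1\}$. A set is open if it contains $g_k$ whenever it meets $X_k$. This space is in $\mathcal C_2$. Let $q$ be true at $g_0,g_1$, let $o$ be true except at $w$, and let all other variables be false everywhere. Put
$$\eta=K_aq\to K_bq .$$
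The formula $\eta$ holds throughout every balanced set. As $\|o\|$ is balanced, $[o]\Box\eta$ holds at $g_0$. But $X$ is not balanced, so an announcement can delete just $c_0$. Announcing $o$ afterwards falsifies $\eta$ at $g_0$. Thus $[o]\Box\eta\to\Box[o]\eta$ fails.

On the other hand, $[o]\Box\eta\to[p][o]\eta$ is valid, since announcements of variables commute. So the fresh-variable rule considered in the conclusions of [10] is unsound already on $\mathcal C_2$. Kuijer [13] proved its unsoundness for Kripke models.

## 3 Axiomatization

We repair the rule by announcing a fixed formula $\delta_n$ in fresh variables.

**Definition 5.** Suppose $\kappa_1,\dots,\kappa_j$ have been defined, where $j\ge0$. A *$j$-template* is a formula $\bigvee_\sigma(\sigma\wedge p_\sigma)$, where $\sigma$ ranges over the conjunctions $\pm\kappa_1\wedge\dots\wedge\pm\kappa_j$ and the $p_\sigma$ are new variables. Put $\kappa_{j+1}=\bigwedge_iK_i\gamma_i$, where each $\gamma_i$ is a $j$-template with its own new variables. Let $\delta_n(\bar p)$ be an $(n-1)$-template, with $\bar p$ listing all its variables.

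**Lemma 6.** If $U$ meets at most $n$ cells, every set definable in $U$ equals $\|\delta_n(\bar\lambda)\|^U$ for some local formulas $\bar\lambda$.

*Proof.* Suppose local formulas have been substituted in $\kappa_1,\dots,\kappa_j$. The non-empty sets $\|\sigma\|^U$ partition $U$ into *blocks*, which are unions of traces of cells. The instances of a $j$-template define exactly the sets that agree on each block with some local set. This family contains the traces of local sets. It is closed under Boolean operations and, since blocks are open, under $Int$.

If it is closed under every $K_i$, it contains all definable sets, and we make the remaining $\kappa$'s true everywhere. Otherwise we instantiate $\kappa_{j+1}$ to define a set $K_iS$ outside the family, with $S$ in the family. This splits a block. After $n-1$ splittings the blocks are the traces of cells, and the family is then closed under every $K_i$. ∎

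Our *necessity forms* are
$$\xi::=\sharp\mid\varphi\to\xi\mid K_i\xi\mid[\varphi]\xi .$$
Unlike [10], we do not allow $int(\xi)$. Proposition 16 gives the reason.

**Definition 7.** The axioms of $APAL^n_{int}$ are:

- the tautologies, the S5 axioms for $K_i$, the S4 axioms for $int$, and $K_i\varphi\to int(\varphi)$;
- the reduction axioms, and distribution of $[\varphi]$ over implication;
- $\Box\varphi\to[\psi]\varphi$, for $\Box$-free $\psi$;
- (Cell$_n$) $\ \bigwedge_{j=0}^n\hat E^nint(\varphi_j)\to\bigvee_{j<k}\hat E^n(int(\varphi_j)\wedge int(\varphi_k))$.

The rules are modus ponens, necessitation for $K_i$, $int$ and $[\varphi]$, and

- (Fresh$_n$) from $\xi([\delta_n(\bar p)]\chi)$ infer $\xi(\Box\chi)$, where $\bar p$ are distinct variables not occurring in $\xi$ or $\chi$.

**Proposition 8.** For $n\ge1$, $APAL^n_{int}$ is sound for $\mathcal C_n$.

*Proof.* We treat the two new principles. For (Cell$_n$), take the current domain as the whole space. The antecedent says that the $n+1$ open sets $B_n(x)\cap Int\|\varphi_j\|$ are non-empty, so two of them meet.

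For (Fresh$_n$), suppose $\xi(\Box\chi)$ fails at $(x,U)$. Unwinding $\xi$ leads to a pair $(y,U')$ where $\Box\chi$ fails. By Lemma 6, some $[\delta_n(\bar\lambda)]\chi$ fails there.

Define a valuation $V'$ as follows. It agrees with $V$ on the variables of $\xi$ and $\chi$, and sends $\bar p$ to $\|\bar\lambda\|$. The infinitely many remaining variables enumerate all the sets $V(p)$. The local sets are unchanged, and hence so are the truth sets of $\chi$ and of the formulas occurring in $\xi$. Under $V'$ the formula $[\delta_n(\bar p)]\chi$ fails at $(y,U')$, and the same unwinding falsifies the premise at $(x,U)$. ∎

## 4 Completeness

**Theorem 9.** For $n\ge1$, $APAL^n_{int}$ is complete for $\mathcal C_n$.

*Proof.* We adapt the method of [2, 3, 10]. A *theory* is a set that contains all theorems, is closed under modus ponens, and contains $\xi(\Box\chi)$ whenever it contains $\xi([\psi]\chi)$ for all $\Box$-free $\psi$. By (Fresh$_n$), the theorems form a theory. If $x$ is a theory, so are $x+\varphi=\{\psi:\varphi\to\psi\in x\}$ and $\{\psi:K_i\psi\in x\}$.

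Every consistent theory extends to a *maximal* one, which contains exactly one of $\varphi,\neg\varphi$ for each $\varphi$. To see this, enumerate all formulas and all pairs $(\xi,\chi)$. For a formula, add it or its negation, keeping consistency. For a pair, if the current theory omits $\xi(\Box\chi)$, it omits some $\xi([\psi]\chi)$, and we add the negation of the latter. The union is a maximal theory.

Let two maximal theories be in the same $i$-class if they contain the same formulas $K_i\psi$. The extension property and S5 give
$$K_i\psi\in x\iff\psi\in y\text{ for all $y$ in the $i$-class of }x.\tag{1}$$
Given a non-theorem, choose a maximal theory $x_0$ containing its negation. Let $Y$ be the component of $x_0$, and put $|\psi|=\{y\in Y:\psi\in y\}$. By (1) and (Cell$_n$),
$$\text{no $n+1$ pairwise disjoint sets }|int(\psi)|\text{ all meet }B_n(x_0).\tag{2}$$

If $\kappa$ is a Boolean combination of formulas $K_i\psi$, then $\kappa\leftrightarrow int(\kappa)$ is a theorem. Such formulas are constant on cells and separate distinct cells. By (2), $B_n(x_0)$ therefore meets at most $n$ cells. So for some $r<n$, the sets $B_r(x_0)$ and $B_{r+1}(x_0)$ meet the same cells. The union of these cells is closed under all classes, so it is $Y$. It follows that $Y=B_n(x_0)$ and that every cell has the form $|int(\kappa)|$.

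Give $Y$ the topology with base $\{|int(\psi)|\}$, and put $V(p)=|p|$. All classes are open, and $Y\in\mathcal C_n$ by (2). Moreover,
$$Int|\psi|=|int(\psi)|.\tag{3}$$
The inclusion $\supseteq$ is immediate. If $x\in|int(\gamma)|\subseteq|\psi|$, then $K_a(int(\gamma)\to\psi)\in x$ by (1). Hence $int(int(\gamma)\to\psi)\in x$, and $int(\psi)\in x$ by S4.

It remains to prove $\|\psi\|=|\psi|$. Define a depth $dp$ and a size $s$ by
$$dp(p)=0,\quad dp(\Box\psi)=dp(\psi)+1,\quad dp([\psi]\chi)=dp(\psi)+dp(\chi),$$
$$s(p)=1,\quad s([\psi]\chi)=(s(\psi)+4)\,s(\chi).$$
In the remaining cases, $dp$ is the maximum over the immediate subformulas, and $s$ is one more than the maximum. We use lexicographic induction on $(dp,s)$.

The cases of variables and Booleans are immediate, and those of $K_i$ and $int$ follow from (1) and (3). For $[\psi]\chi$ with $\chi$ not beginning with $\Box$, a reduction axiom gives a combination of smaller formulas by these connectives. Finally, the $\Box$-axiom and the closure condition on theories give
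$$|\Box\chi|=\bigcap_\gamma|[\gamma]\chi|,\qquad|[\psi]\Box\chi|=\bigcap_\gamma|[\psi][\gamma]\chi|,$$
where $\gamma$ ranges over $\Box$-free formulas. The formulas on the right have smaller depth. ∎

Validity over $\mathcal C_n$ is thus recursively enumerable, uniformly in $n$. Consequently validity over $\mathcal C_{fin}$ is $\Pi^0_2$.

## 5 Undecidability

A *tile set* is a finite set $D$ with binary relations $\to_u$ for $u\in\{10,01\}$, where $jk$ abbreviates $(j,k)$. A *tiling* is a map $\ell:\mathbb N^2\to D$ with $\ell(z)\to_u\ell(z+u)$ for all $z,u$. The existence of a tiling is $\Pi^0_1$-complete [6, 8].

We write $\bar z\in(\mathbb Z/2)^2$ for the *parity* of $z$, and let $e,f$ range over parities. We use variables $q$, $o_e$, $m_1,\dots,m_8$ and $t_{e,d}$ for $d\in D$. Put $t_e=\bigvee_dt_{e,d}$ and $t=\bigvee_et_e$.

### 5.1 A register

In this subsection the model is one-bit and $\|t\|\subseteq X_0$.

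For open $W$ put $Th_e(W)=Th(W\cap Int\|o_e\|)$. Call $W$ *$e$-full* if $Th_e(W)$ contains both $\neg q$ and $int(q)$.

**Definition 10.**
- A point $x\in X_0$ has *$e$-value* $T$ if it lies in a part $N$ of $X_0$ such that $Th_e(N')=T$ for every part $N'$ of $N$ containing $x$.
- A part $W$ of $X_1$ is *$(e,T)$-pure* if it is $e$-full and $Th_e(W')=T$ for each of its $e$-full parts $W'$.
- A part $W$ of $X_1$ *stores $T$ at $e$* if it is $e$-full and each of its $e$-full parts has an $(e,T)$-pure part.

Parts are closed under intersection, so $x$ has at most one $e$-value, which we denote by $\nu_e(x)$. Also $W$ stores at most one value at $e$. Indeed, if it stores $T$ and $T'$, some $(e,T)$-pure part has an $(e,T')$-pure part, whence $T=T'$.

With $\eta$ as in Section 2.4, define
$$\begin{aligned}
full_e&=\hat K_a(int(o_e)\wedge\neg q)\wedge\hat K_a(int(o_e)\wedge int(q)),\\
R_e&=\hat K_b(K_a\neg t\wedge full_e),\\
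Eq_e&=full_e\wedge K_b[o_e]\Box\eta,\\
Match_e&=R_e\wedge\Box_e\Diamond_e\Box_eEq_e,
\end{aligned}$$
where $\Box_e\varphi=\Box(R_e\to\varphi)$ and $\Diamond_e\varphi=\Diamond(R_e\wedge\varphi)$. Put $Match=\bigwedge_eMatch_e$.

**Lemma 11.** Let $x\in\|t\|$, let $N$ be a part of $X_0$ containing $x$, and let $W$ be a part of $X_1$. Then $(x,N\cup W)\models Match_e$ iff $\nu_e(x)$ exists and $W$ stores it at $e$.

*Proof.* The formula $t$ shows that $N\cup W$ is unbalanced. By Lemma 4, announcements shrink $N$ and $W$ independently to arbitrary parts. Since $K_a\neg t$ defines $W$, the formula $R_e$ says that $W$ is $e$-full. Thus $\Box_e$ and $\Diamond_e$ range over the pairs consisting of a part of $N$ containing $x$ and an $e$-full part of $W$.

Suppose $W$ is $e$-full. We claim that $Eq_e$ holds at $x$ iff $Th_e(N)=Th_e(W)$, that is, iff $O=(N\cup W)\cap Int\|o_e\|$ is balanced. If $O$ is balanced, then $N$ is $e$-full. Every announcement in $O$ leaves a balanced set, where $\eta$ holds. If $O$ is unbalanced and $N$ is $e$-full, an announcement in $O$ leaves $(O_0\cap Int\|q\|)\cup O_1$. The first set is non-empty and the second contains a $\neg q$-point. So $\eta$ fails at the points of the first set. This proves the claim.

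Consequently, for $e$-full $W$ and $T=Th_e(W)$, the formula $\Box_eEq_e$ holds iff $W$ is $(e,T)$-pure and $Th_e(N')=T$ for every part $N'$ of $N$ containing $x$. Hence $\Diamond_e\Box_eEq_e$ holds iff $\nu_e(x)$ exists and $W$ has an $(e,\nu_e(x))$-pure part. The lemma follows. ∎

### 5.2 Forcing two sides

We next reduce arbitrary models to one-bit models. Let $Two$ be the conjunction of
$$t,\qquad\bigwedge_{i\ne a}\hat K_iK_a\neg t,\qquad E^2\bigwedge_{i,j}\hat K_im_j,\qquad E^3\bigwedge_{j\ne k}(int(\neg m_j)\vee int(\neg m_k)),$$
and of the following formulas, for all $i,j$ and $\sigma\in\{\hat K_at,K_a\neg t\}$:
$$\Box\neg\big(\hat E^2(\sigma\wedge K_i\neg m_j)\wedge\hat E^2(\sigma\wedge\hat K_im_j)\big).\tag{4}$$

Call a formula *flat* if, over all models, it is equivalent to a possibly infinite Boolean combination of $\Box$-free formulas. Flat formulas are closed under Booleans, under announcements of $\Box$-free formulas, and hence under $\Box$. The formula $K_b[o_e]\Box\eta$ is flat, being equivalent to $\bigwedge_\psi K_b[o_e][\psi]\eta$. Therefore $Match_e$ is flat.

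**Lemma 12.** Let $Two$ hold at $x_0$ in an arbitrary model $\mathcal M$, and let $Y$ be the component of $x_0$. Let $\mathcal M'$ be the one-bit model on $Y$ with the same valuation and with sides $Y_0=Y\cap\|\hat K_at\|$ and $Y_1=Y\setminus Y_0$. Then $\mathcal M$ and $\mathcal M'$ agree on flat formulas at every point of $Y$.

*Proof.* Let $\kappa$ range over the formulas $K_i\chi$ with $\chi$ $\Box$-free. We first show that $\kappa$ is constant on each $Y_k\cap B_2(x_0)$.

Suppose $y,y'\in B_2(x_0)$ satisfy the same $\sigma$, while $\kappa=K_i\chi$ holds at $y$ and fails at $y'$. Choose paths of length at most two from $x_0$ to $y$ and $y'$. If $\sigma=\hat K_at$, also choose a $t$-point in the $a$-class of each of $y,y'$. This gives at most seven points, all in $B_3(x_0)$. Each falsifies $int(\neg m_j)$ for at most one $j$, so some $int(\neg m_j)$ holds at all of them.

Announce $\kappa\to\neg m_j$. The chosen points survive, and so does the whole $i$-class of $y'$. No $m_j$-point of the $i$-class of $y$ survives. This contradicts (4).

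Now choose $x_1\in Y_1\cap B_1(x_0)$. Let $\gamma_\kappa$ say that $\kappa$ has the truth value it has at $x_0$ if $\hat K_at$ holds, and the value it has at $x_1$ otherwise. Call a point *good* if it satisfies every $\gamma_\kappa$. All points of $B_2(x_0)$ are good, so every $K_i\gamma_\kappa$ holds at $x_0$ and $x_1$. These formulas are themselves among the $\kappa$, so they hold at every good point. Hence all of $Y$ is good.

Thus $K_a\chi$ is constant on $Y_k$, and it holds there iff $\chi$ holds throughout $Y_k$. For $i\ne a$, the $i$-class of $x_0$ meets both sides. So $K_i\chi$ is constant on $Y$, and it holds iff $\chi$ holds throughout $Y$. By induction the two models agree on $\Box$-free formulas, and therefore on flat ones. ∎

### 5.3 The grid

A $t$-point will represent a square, and its four values will represent its corners. Let $\Phi_D$ be the conjunction of $Two$ and all formulas $K_a\alpha$, where $\alpha$ is one of the following:

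- (Uni) $\ \neg(t_{e,d}\wedge t_{e',d'})$, for $(e,d)\ne(e',d')$;
- (Step) $\ t_{e,d}\to\Diamond\big(Match\wedge\hat K_a(Match_{e+u}\wedge Match_{e+11}\wedge\bigvee_{d\to_ud'}t_{e+u,d'})\big)$;
- (Key) $\ t_{e,d}\to\Box\big(Match\to K_a((t_e\wedge Match_f)\to(t_{e,d}\wedge Match))\big)$.

**Lemma 13.** If $\Phi_D$ is satisfiable in any model, then $D$ has a tiling.

*Proof.* Let $\Phi_D$ hold at $x_0$, and let $P$ be the set of $t$-points in the $a$-class of $x_0$. Each point of $P$ has a unique parity and tile. We compute values in the model $\mathcal M'$ of Lemma 12. That lemma transfers formulas such as $\langle\psi\rangle Match_f$, for $\Box$-free $\psi$, between the two models.

By (Step) and Lemma 11, every $x\in P$ has all four values, and some part of $Y_1$ stores them simultaneously. We also obtain:

(i) If $x\in P$ has parity $e$ and tile $d$, then for each $u$ some $y\in P$ has parity $e+u$, a tile $d'$ with $d\to_ud'$, and the same values as $x$ at $e+u$ and $e+11$.

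Write $x\approx y$ if $x$ and $y$ have the same parity, tile and four values. Then:

(ii) If $x,y\in P$ have the same parity and $\nu_f(x)=\nu_f(y)$ for some $f$, then $x\approx y$.

To prove (ii), let $W$ store the four values of $x$. By Lemma 4, some $\Box$-free $\psi$ defines $Y_0\cup W$ in $\mathcal M'$. After announcing $\psi$, $Match$ holds at $x$ and $Match_f$ holds at $y$. By (Key), $y$ has the tile of $x$ and satisfies $Match$. So its values are those stored by $W$.

For $x$ of parity $e$, let $h[x]$ be the $\approx$-class of the points $y\in P$ of parity $e+10$ with $\nu_{e+10}(y)=\nu_{e+10}(x)$. By (i) and (ii), $h$ is a well-defined injection of $P/{\approx}$ into itself. Define $v$ in the same way, using $01$.

Both $hv[x]$ and $vh[x]$ have parity $e+11$, and both have the value $\nu_{e+11}(x)$ at $e+11$. By (ii) they are equal. Assigning to $(j,k)$ the tile of $h^jv^k[x_0]$ therefore gives a tiling. ∎

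For the converse, fix a tiling $\ell$. A *grid model* is a one-bit model with pairwise disjoint sets $Q$, $M_1,\dots,M_8$, and $L_z$, $\{x_z\}$ for $z\in\mathbb N^2$, such that:

1. $Q$ and each $Q\cup L_z$ are open, and each $L_z$ is open or contained in the closure of $Q$.
2. $Q$ and each $L_z$ meet $X_1$. Each $M_j$ meets both sides, and the $M_j$ have pairwise disjoint closures.
3. The point $x_z$ lies in $X_0$, in the closure of $Q$, and in the closure of each of its four *corners* $L_w$, $w\in z+\{0,1\}^2$. Some neighbourhood of $x_z$ meets no other $L_w$.
4. The valuation has $V(q)=Q$, $V(m_j)=M_j$, $V(o_e)=Q\cup\bigcup_{\bar z=e}L_z$, and $V(t_{e,d})=\{x_z:\bar z=e,\ \ell(z)=d\}$. Further variables $p_z$ have $V(p_z)=L_z$. All other variables are false everywhere.

**Lemma 14.** In a grid model, $\Phi_D$ holds at $x_{00}$.

*Proof.* Formula (4) holds because, as long as a $t$-point survives, $\sigma$ defines one side, on which $K_i\neg m_j$ is constant. The rest of $Two$ follows from conditions 2–4.

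By condition 1 and induction, every local formula is constant on $Q$ and on each $L_w$. For $L_w$ in the closure of $Q$, the inductive step uses that $int(\lambda)$ holds at a point of $L_w$ iff $\lambda$ holds on $Q\cup L_w$. Put $T_w=Th(Q\cup L_w)$. The variables $p_w$ make these sets distinct.

An open set is $e$-full iff it meets $Q$ and some $L_w$ with $\bar w=e$. If $L_w$ is the corner of $x_z$ of parity $e$, the part $X_0\cap Int\|o_e\to(q\vee p_w)\|$ witnesses $\nu_e(x_z)=T_w$.

If an $e$-full part $W$ of $X_1$ meets $L_w$, where $\bar w=e$, then $W\cap(Q\cup L_w)$ is an $(e,T_w)$-pure part. It follows that $W$ stores $T$ at $e$ iff it meets $Q$ and exactly one $L_w$ of parity $e$, and $T=T_w$.

For (Step) at $x_z$, keep $X_0$ and shrink $X_1$ to its intersection with $Q$ and the four corners of $x_z$. The point $x_{z+u}$ is the required witness. (Key) holds because two squares of the same parity with a common corner are equal. (Uni) is immediate. ∎

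**Lemma 15.** Fix a tiling.

1. For each finite $F\subseteq\mathbb N^2$ there is a grid model on a space in $\mathcal C_{2+2|F|}$ in which $L_z$ is open for all $z\in F$.
2. Every metrizable space with infinitely many non-isolated points has a grid model on an open subspace.

*Proof.* (1) Let each of $Q,L_z,M_j$ consist of one point on each side, and add the points $x_z$ to $X_0$. The points of $Q$, and those of $L_z$ for $z\in F$, are isolated. The least neighbourhood of any other point of an $L_z$ or $M_j$ consists of itself and the $Q$-point on its side. The least neighbourhood of $x_z$ consists of itself and the points of $X_0$ lying in $Q$ or in its corners. Every non-empty open set contains one of the $2+2|F|$ isolated points.

(2) An infinite subset of a metric space has an infinite relatively discrete subset. So there are infinitely many pairwise disjoint open balls with non-isolated centres.

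For each $z$, put one ball in $X_0$ and let $x_z$ be its centre. Inside the punctured ball, choose disjoint open sets around the terms of a sequence of distinct points converging to $x_z$. Distribute these sets among $Q$ and the four corners, giving infinitely many to each. Put further balls in $X_1$, one as $Q\cap X_1$ and one as each $L_z\cap X_1$. Finally, for each $j$, put one more ball on each side and let $M_j$ consist of their centres. ∎

If $D$ has no tiling, then $\neg\Phi_D$ is valid on all models. If it has one, $\neg\Phi_D$ fails in a one-bit model on a space in $\mathcal C_2$. It also fails in a one-bit model on an open subspace of any metrizable space with infinitely many non-isolated points. This completes the proof of Theorem 1(2) and proves the undecidability half of Theorem 2.

### 5.4 Removing the bound

*Proof of Theorem 1(3).* The upper bound was shown in Section 4. For the lower bound we use the standard simulation of a Turing machine by tiles, with successive rows as configurations and no tile for the halting state (see [8]). Using separate tiles for the input row, it effectively produces a tile set $D$ with distinct tiles $d_0,d_*,d_\circ$ such that:

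- $d_0$ has no possible left neighbour, and $d_*$ has no possible lower neighbour;
- only $d_*$ or $d_\circ$ can follow $d_0$ or $d_*$ on the right, and only $d_\circ$ can follow $d_\circ$;
- $d_0d_*^kd_\circ d_\circ\cdots$ is the bottom row of a tiling iff the machine does not halt on input $k$.

Let
$$\Psi_D=\Phi_D\wedge t_{00,d_0}\wedge\bigwedge_eK_a\big(t_{e,d_*}\to\neg int(\neg int(o_e\wedge\neg q))\big).$$
We show that $\Psi_D$ is satisfiable over $\mathcal C_{fin}$ iff the machine fails to halt on some input. This suffices, since totality is $\Pi^0_2$-complete.

If there is such an input, apply Lemma 15(1) to the corresponding tiling, with $F$ the set of positions of $d_*$. The resulting model satisfies $\Psi_D$ at $x_{00}$.

Conversely, let $\Psi_D$ hold at $x_0$ on a space in $\mathcal C_{fin}$, and use the notation of Lemma 13. Choose a family $H_1,\dots,H_m$ of disjoint non-empty open subsets of $Y$, of maximum size. Every non-empty open subset of $Y$ meets some $H_k$, and any two non-empty open subsets of the same $H_k$ meet.

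Let $x\in P$ have tile $d_*$ and parity $e$. The last conjunct of $\Psi_D$ gives $int(\neg q)\in\nu_e(x)$. Choose an $(e,\nu_e(x))$-pure part $W_x$ of $Y_1$. There are then $k,l$ such that $W_x$ meets both
$$H_k\cap Int\|o_e\wedge q\|\quad\text{and}\quad H_l\cap Int\|o_e\wedge\neg q\|.$$
If two such points $x,y$ have the same $e,k,l$, then $W_x\cap W_y$ is an $e$-full part of both $W_x$ and $W_y$. Hence $\nu_e(x)=\nu_e(y)$, and $x\approx y$ by (ii). So only finitely many classes have tile $d_*$.

The classes $h^j[x_0]$ are pairwise distinct, because $h$ is injective and $d_0$ has no left neighbour. The bottom row of the tiling is therefore $d_0d_*^kd_\circ d_\circ\cdots$ for some finite $k$, and the machine does not halt on $k$. ∎

### 5.5 The infinitary rule under the interior modality

Rule (DR5) of [10] infers $\xi(\Box\chi)$ from the formulas $\xi([\psi]\chi)$ for all $\Box$-free $\psi$. It allows the form $\varphi\to int(\sharp)$.

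**Proposition 16.** Let $\chi=\neg(t\wedge Match_{00})$ and $\varphi=Two\wedge\Box\,int(\chi)$. Then $\varphi\to int([\psi]\chi)$ is valid on all models for every $\Box$-free $\psi$, but $\varphi\to int(\Box\chi)$ is not valid.

*Proof.* Let $\varphi$ hold at $x_0$, and take $\mathcal M'$ from Lemma 12. In $\mathcal M'$, announcing $\psi$ leaves a set $N\cup W$, where $N$ and $W$ are parts of $Y_0$ and $Y_1$. Let $\psi'$ define $Y_0\cup W$. Since $\Box\,int(\chi)$ holds at $x_0$, the flat formula $[\psi']\chi$ holds on a neighbourhood of $x_0$ in $Y_0$. By Lemma 11, the truth of $Match_{00}$ at a $t$-point depends only on that point and $W$. So $[\psi]\chi$ holds on the same neighbourhood.

For a countermodel, take a model built as in Lemma 15(2), with any labelling $\ell$. Add a $t$-point $x_\infty$ to $X_0$, at which only one tile variable is true. Its basic neighbourhoods consist of itself and all but finitely many of the balls around the $x_z$. The verification of $Two$ and the computation of values in Lemma 14 are unaffected.

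Every neighbourhood of $x_\infty$ meets infinitely many $L_w$ of parity $00$, so $Match_{00}$ never holds at $x_\infty$. After any announcement, $Match_{00}$ holds at no more than four of the $x_z$, since they must share a corner. Hence $\varphi$ holds at $x_\infty$. But $\Diamond\neg\chi$ holds at every $x_z$, so $int(\Box\chi)$ fails at $x_\infty$. ∎

Thus (DR5), as stated in [10], does not preserve validity over all topological spaces, and that calculus cannot be both sound and complete for them. The rule is sound on Alexandrov spaces, where $Int$ commutes with arbitrary intersections.

## 6 Decidability

### 6.1 Effort, and spaces with one cell

*Proof of Theorem 1(1) and 1(4).* We use the elimination method of [4]. Let $\forall$ be the universal modality over the current domain, with dual $\exists$. By case distinction on $\forall$-subformulas, every formula built with Booleans, $int$ and $\forall$ is effectively equivalent to a disjunction of formulas
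$$\lambda\wedge\forall\alpha\wedge\bigwedge_j\exists\beta_j\qquad(\lambda,\alpha,\beta_j\text{ local}).$$
Some shrinking makes this formula true iff announcing $\alpha$ does, that is, iff
$$\lambda\wedge int(\alpha)\wedge\bigwedge_j\exists(int(\alpha)\wedge\beta_j)$$
holds. Together with the reduction axioms, this eliminates effort. On $\mathcal C_1$ every $K_i$ is $\forall$, and the same procedure eliminates arbitrary announcements.

For effort on $\mathcal C_n$, name the cells by fresh variables, and state that their truth sets are open and partition the domain. There are finitely many ways to group the cells into classes. For each grouping, $K_i$ is definable from $\forall$ and the names. Naming the cells does not affect effort, whose range is independent of the valuation.

It remains to decide satisfiability over $\mathcal C_n$ for a formula built with Booleans, $int$ and $\forall$. Given a model, identify the points that agree on all subformulas. Generate a topology on the quotient from the images of the truth sets of the subformulas $int(\psi)$. The quotient map is continuous and, by induction, preserves the truth values of all subformulas. A continuous image of a space in $\mathcal C_n$ is in $\mathcal C_n$. So a bounded search through finite models suffices. ∎

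### 6.2 Finitely many non-isolated points

We use Rabin's theorem [16] that the first-order theory of the lattice of $F_\sigma$ subsets of Cantor space, with a predicate for the closed sets, is decidable. Points are the atoms of this lattice. Finiteness is expressible as being closed and discrete, and countability as containing no non-empty perfect set.

*Proof of the decidability half of Theorem 2.* If $X$ is finite, there are only finitely many choices of sides, of local sets, and of values for the variables of a given formula. So let $X$ be infinite, with finitely many non-isolated points.

The *shape* of an open subset of $X$ records its number of non-isolated points and whether it is compact. A *standard side* of a given shape is the topological sum of that many convergent sequences, with their limits, and a discrete set. The discrete set is finite for a compact shape and at most countable otherwise. Only finitely many pairs of shapes belong to pairs of disjoint open subsets of $X$. Call a one-bit model *standard* if its sides are standard and have such a pair of shapes.

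**Step 1. The one-bit models on open subspaces of $X$ satisfy the same formulas as the standard models.**

Start with a model on an open subspace, and let $\mathcal F$ be the countable Boolean algebra of the truth sets of all formulas. A compact side is already standard. In a non-compact side, choose for each non-isolated $x$ a sequence of distinct isolated points converging to $x$. Arrange that the sequences are disjoint, and that the one for $x$ has infinitely many terms in every $S\in\mathcal F$ that accumulates at $x$. Retain these sequences, their limits, and a point of each $S\in\mathcal F$ that meets the side. Give the retained set its standard topology.

For $S\in\mathcal F$, restriction to the retained points commutes with $Int$ and preserves which sides $S$ meets. If $U=\|\chi\|$ is open, then $\|\psi\|^U=\|\langle\chi\rangle\psi\|\in\mathcal F$. By induction, first for $\Box$-free $\psi$ and then for all $\psi$, restriction therefore preserves $\|\psi\|^U$ for every open $U\in\mathcal F$.

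Conversely, pulling a valuation back along a continuous open surjection that respects the sides preserves truth. So it suffices to map an open subspace of $X$ onto a given standard model in this way. Start from disjoint open sets of the right shapes.

- A finite side of any required size is obtained by discarding points or taking further isolated points, if necessary from the other side.
- An infinite compact side is homeomorphic to every standard side of its shape.
- A non-compact side contains an infinite relatively clopen set of isolated points, from which we take the discrete summand. Outside this set, take disjoint balls around the non-isolated points, and discard the rest. Map each centre to a limit point, and the successive non-empty annuli around it to the terms of the corresponding sequence.

**Step 2. Satisfiability in standard models is decidable.**

Fix the shapes. Let $P_1,\dots,P_r$ be the sets of terms of the sequences, with limits $x_1,\dots,x_r$. Let $P_{r+1},P_{r+2}$ be the discrete summands. Write $val(x)\in2^{Prop}$ for the assignment at $x$. Put $I_j=val[P_j]$. For $j\le r$, let $J_j\subseteq I_j$ consist of the assignments taken infinitely often on $P_j$.

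The data $I_j$, $J_j$, $val(x_j)$ are subject only to the following conditions, all expressible in Rabin's theory. Each $I_j$ is countable. For $j\le r$, the set $J_j$ is non-empty or $I_j$ is infinite. For the discrete summand of a compact shape, $I_j$ is finite.

Sets $Z_j\subseteq I_j$ and $S\subseteq\{1,\dots,r\}$ together *code* the set
$$\bigcup_j\{x\in P_j:val(x)\in Z_j\}\cup\{x_j:j\in S\}.$$
The Boolean operations and the $K_i$ are definable on codes. So is $Int$: the point $x_j$ is interior iff $j\in S$, $J_j\subseteq Z_j$ and $I_j\setminus Z_j$ is finite.

Let $F_j$ be the set of cluster points of the sequence of assignments on $P_j$. It is non-empty, and it is the union of the closure of $J_j$ and the derived set of $I_j$. We claim that the local sets are exactly those coded by $Z_j=A\cap I_j$ and $S$, where $A$ is clopen and:

- if $F_j=\{val(x_j)\}$, then $j\in S$ iff $val(x_j)\in A$;
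- if $(val(x_j),F_j)=(val(x_k),F_k)$, then $j\in S$ iff $k\in S$.

This family contains each $V(p)$ and is closed under Boolean operations. It is closed under $Int$, which replaces $S$ by $\{j\in S:F_j\subseteq A\}$. So it contains all local sets.

Conversely, let $\beta_A$ be a Boolean formula defining $A$. Its truth set needs correction only at points $x_j$ with $F_j\ne\{val(x_j)\}$. For such a point, choose a clopen $A'$ with $val(x_j)\in A'$ and $F_j\not\subseteq A'$. Then $\beta_{A'}\wedge\neg int(\beta_{A'})$ holds at $x_j$ and at no isolated point. Moreover, $\neg int(\neg int(\beta_{A''}))$ holds at $x_k$ iff $F_k$ meets the clopen set $A''$. So local formulas separate limit points with different pairs $(val(x_k),F_k)$, and the corrections can be made by local formulas. This proves the claim.

Hence "part" and "balanced" are expressible on codes, and by Lemma 4 so is the range of $\Box$. By recursion on $\psi$ we can now write a formula of Rabin's theory saying that a code represents $\|\psi\|^U$, where $U$ is given by another code. Quantifying existentially over the data expresses the satisfiability of $\psi$. ∎

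## 7 Comparison to other work

The closest lower bounds are those of French and van Ditmarsch [11] and of Ågotnes, van Ditmarsch and French [1] for Kripke models. We take from them the use of tilings and of an agent with no information. Their grids are made of infinitely many epistemic classes. Ours is carried by the topology and needs only two cells. The topology is essential, since by Theorem 2 the one-bit logic of every discrete space is decidable. Galimullin and Kuijer [12] prove non-axiomatizability after adding common knowledge to the language. In Theorem 1(3) it results from the class of spaces.

Fresh-variable rules go back to [2]. They are known to work when announcements are Boolean [9] and when models remember their initial domain [5]. Lemma 6 shows that a bound on the number of cells also suffices, with no change to the semantics.

The elimination in Section 6.1 is that of Baltag, Özgün and Vargas Sandoval [4]. We add only the naming of cells and the filtration within $\mathcal C_n$. Naming the cells is the step that fails for arbitrary announcements, because it changes which sets can be announced.

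## 8 Conclusions

We have determined what is gained by bounding the number of disjoint open sets in the semantics of [10]. Every fixed bound gives a finitary axiomatization, only the bound one gives decidability, and an unspecified finite bound gives neither. On each $\mathcal C_n$ with $n\ge2$, effort is decidable while arbitrary announcement is not.

Two questions remain. Our undecidability proof nests $\Box$ five deep, and we do not know the least depth that suffices. We also do not know whether the calculus of [10], with $int$ removed from its necessity forms, is complete for all spaces. Our completeness proof uses the definability of cells, which we obtained from the bound on their number.
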